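\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sign}{\operatorname{sign}}

\title{Imitation Is Optimal: The Approximability of Candidate Positioning under $\ell_p$-Norms with Finite $p\neq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the best position for a new candidate can be approximated in spatial elections with an unbounded number of issues. Fix the number $m$ of opponents and an $\ell_p$-norm with rational $p\ge1$, $p\ne2$. We prove that it is $\NP$-hard to distinguish elections in which some position wins a $1-\eps$ share of the vote from elections in which no position wins more than $\frac1{2m}+\eps$. Standing next to an opponent gives a $2m$-approximation, so $2m$ is the exact approximation threshold. The lower bound comes from a lifting theorem that applies to all positional scoring rules at once. If moreover $p>1$ and voters rank the opponents strictly, it shows that the threshold is $2$ for Borda and $\min\{\frac{2m}{2k-1},\frac{m-1}{k-1}\}$ for $k$-approval, and it determines the threshold of every scoring rule up to a factor of two.
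\end{abstract}

\section{Introduction}

A candidate who enters a crowded race can copy the platform of a rival, change it slightly, and take about half of that rival's voters. This strategy goes back to Hotelling~\cite{Hot}. Alternatively, the candidate can search for a new combination of policies that draws voters away from all rivals. The second strategy can be far more rewarding, and it is natural to ask whether an efficient algorithm can capture any of the reward.

Cleveland, de Keijzer and Polukarov~\cite{CKP} formalise this task as \emph{optimal candidate positioning}. There are $n$ voters and $m$ opponents in $\R^d$, and voters compare candidates by $\ell_p$-distance. For $1<p<\infty$ they prove that the problem is $\NP$-hard. They give a $2$-approximation for $m=1$, and an $m$-approximation whose running time is exponential in $d$. Their open questions include inapproximability, the norms $\ell_1$ and $\ell_\infty$, and general positional rules.

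We show that for finite $p\ne2$, imitation already achieves the best ratio possible in polynomial time, unless $\mathsf P=\NP$. This remains true under the promise that some platform is the first choice of $99\%$ of the electorate.

\subsection*{Our Contributions}

In all hardness results, $m$ and $\eps>0$ are fixed and $d$ is part of the input. Finite values of $p$ are fixed rationals.

\begin{itemize}
\item \textbf{The threshold for plurality (Section~\ref{sec:many}).} For every $m\ge1$ and every finite $p\ge1$ other than $2$, it is $\NP$-hard to distinguish an optimal vote share of at least $1-\eps$ from one of at most $\frac1{2m}+\eps$. The ratio $2m$ is attainable for every finite $p\ge1$. Under $\ell_\infty$ no constant ratio is attainable, even for $m=1$.

\item \textbf{Winning the election.} For the same finite $p\neq 2$ and every $m\ge2$, it is $\NP$-hard to tell whether the newcomer can win by a landslide or must finish behind at least $m-1$ opponents.

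\item \textbf{A lifting theorem.} Let $1<p<\infty$ and $p\ne2$. Any fixed election can be extended by issues on which all opponents agree, so that the following two cases are $\NP$-hard to distinguish: the new issues allow a landslide, or they are worth at most $\eps$ to the newcomer under every scoring rule. Thus the promise of a landslide does not help an efficient algorithm to exceed the score that exists in every election.

\item \textbf{Other voting systems (Section~\ref{sec:scoring}).} Let $1<p<\infty$ and $p\ne2$, and suppose that no voter is equidistant from two opponents. We obtain the exact thresholds for Borda and for every $k$-approval rule, and the threshold of every scoring rule up to a factor of two. The matching strategies again stand next to an opponent.
\end{itemize}

Our algorithms approximate the optimal value in polynomial time. For integer $p$ they also output a position, which is the computational setting of~\cite{CKP}.

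\section{Related work}

Against one opponent under the Euclidean norm, candidate positioning is the densest hemisphere problem of Johnson and Preparata~\cite{JP}. Equivalently, it asks for a largest feasible subsystem of strict homogeneous linear inequalities~\cite{AK}. Guruswami and Raghavendra~\cite{GR} and Feldman et al.~\cite{FGKP} proved a gap of $1-\eps$ versus $\frac12+\eps$ for agreement with a halfspace, which gives the threshold $2$ in that case. The tangent hyperplane argument of~\cite{CKP} relates the one-opponent problems for all $1<p<\infty$ to one another. Halfspaces alone cannot give a larger gap, because half of them can always be satisfied.

With several opponents, the task is to find a point in as many given balls as possible. Crama, Hansen and Jaumard~\cite{CHJ} proved this $\NP$-hard in the context of product positioning. Ben-David, Eiron and Simon~\cite{BES} proved $\NP$-hardness of approximating the densest Euclidean ball within some constant. Gao et al.~\cite{GSSV} obtain hardness for Euclidean balls with an arbitrary constant loss in coverage, assuming the Small Set Expansion hypothesis. These results do not describe the dependence on the number of opponents. We know of no earlier lower bound above $2$ for any specified $m$ and finite $p$.

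Non-Euclidean distances are common in spatial voting. Humphreys and Laver~\cite{HL} argue for $\ell_1$ on empirical grounds, and Wu et al.~\cite{WEKV} study the exact complexity of moving a candidate's perceived position under $\ell_p$-norms. Work on discrete Voronoi games, such as~\cite{BW}, bounds the share of a newcomer against well-placed opponents in low dimension.

Two ingredients of our reduction have precedents. Sampling many neighbours of one Label Cover vertex follows Feige~\cite{Fei} and Feldman et al.~\cite{FGRW}. Using random signs to push a success probability down to one half follows~\cite{GR}. The ingredient specific to $\ell_p$ is that a voter at distance $w$ on an issue has a cost with curvature proportional to $w^{p-2}$. For $p\ne2$, this lets different voters attach very different importance to an issue although they all use the same norm.

\section{Preliminaries}

\paragraph{High-level intuition.} Suppose that all opponents defend the status quo on a long list of issues. Each voter would welcome a change on a few of them, strongly opposes any change on a few others, and hardly cares about the rest. It is hard to decide whether one package of changes pleases almost everyone. If none does, a large change pleases almost nobody and a small change at best splits the voters evenly. The newcomer is then left with the original issues.

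\begin{definition}[following \cite{CKP}]
An \emph{election instance} $I=(d,n,m,x,t)$ consists of voters $x_1,\dots,x_n\in\mathbb Q^d$ and opponents $t_1,\dots,t_m\in\mathbb Q^d$, with $x_i\ne t_j$ for all $i,j$. Voter $i$ \emph{prefers} a position $y$ to opponent $j$ if $\|y-x_i\|<\|t_j-x_i\|$, where $\|\cdot\|$ is the $\ell_p$-norm. The \emph{vote share} $\nu_p(y)$ is the fraction of voters who prefer $y$ to every opponent. The instance is \emph{tie-free} if no voter is equidistant from two opponents.
\end{definition}

The problem OCP($U$) is to maximise an objective $U(y)$ over $y\in\R^d$. An \emph{$\alpha$-approximation} returns a value between $\OPT/\alpha$ and $\OPT$. We write $[n]=\{1,\dots,n\}$. Lists may contain repetitions, and random elements of lists are uniform. A random variable $\xi$ is \emph{symmetric} if $-\xi$ has the same law.

Let $p<\infty$. The \emph{gain} of a voter at $h$ when a candidate moves from $\mathbf 0$ to $y$ is
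\[
G_h(y)=\|h\|^p-\|y-h\|^p .
\]
This function of $y$ is concave and vanishes at $\mathbf 0$. It is therefore at most its one-sided derivative $G_h'(y)=\lim_{\tau\downarrow0}G_h(\tau y)/\tau$. With $\psi(z)=\sign(z)|z|^{p-1}$ we have
\begin{equation}\label{eq:tangent}
G'_h(y)=p\sum_c\psi(h_c)y_c\quad(p>1),\qquad
G'_h(y)=\sum_{c:\,h_c\ne0}\sign(h_c)y_c-\sum_{c:\,h_c=0}|y_c|\quad(p=1).
\end{equation}

We use two known results. The first follows from the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}; see~\cite{Fei} for the regular form.

\begin{lemma}[Label Cover]\label{lem:lc}
For every $\zeta>0$ there are finite sets $\Sigma,\Gamma$ and a polynomial-time map from 3SAT formulas to biregular bipartite graphs $(V,U,E)$ with maps $\pi_e:\Sigma\to\Gamma$, $e\in E$, with the following property. Say that labellings $f:V\to\Sigma$ and $f':U\to\Gamma$ satisfy $e=(v,u)$ if $\pi_e(f(v))=f'(u)$. If the formula is satisfiable, some labellings satisfy all edges. Otherwise no labellings satisfy more than a $\zeta$ fraction of the edges.
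\end{lemma}

\begin{lemma}[Erd\H os \cite{Erd}]\label{lem:lo}
Let $a_1,\dots,a_K$ have absolute value at least $a>0$, and let $g_1,\dots,g_K$ be independent uniform signs. Then $\sum_l g_la_l$ lies in any given open interval of length $2a$ with probability at most $\binom{K}{\lfloor K/2\rfloor}2^{-K}\le K^{-1/2}$.
\end{lemma}

In statements about reductions, (Yes) describes the output for satisfiable formulas and (No) describes the output for unsatisfiable ones.

\section{Competing against any number of candidates}\label{sec:many}

\subsection{Computational hardness}

\textbf{Road-map.} We state the lifting theorem and derive its consequences for plurality. We then prove it from a proposition about the added issues, which is established in Section~\ref{sec:hidden}.

\begin{theorem}[Lifting]\label{thm:lift}
Let $p\ge1$ be rational with $p\ne2$, and let $\eps>0$. Fix an election instance $I_0$ with $n_0$ voters and $m$ opponents, which is one-dimensional if $p=1$. There is a polynomial-time map from 3SAT formulas to election instances $I$ with $m$ opponents, with the following properties. The voters of $I$ form $n_0$ groups of equal size, and the members of group $i$ rank the opponents exactly as voter $i$ of $I_0$ does. Moreover:
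\begin{itemize}
\item[(Yes)] Some position in $I$ has vote share at least $1-\eps$.
\item[(No)] For every position $z$ in $I$ there is a random position $a'$ in $I_0$ such that, for all $i\in[n_0]$ and $j\in[m]$, the fraction of group $i$ that prefers $z$ to $j$ is at most
$\Pr[\text{voter $i$ prefers $a'$ to $j$}]+\eps$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:plurality}
Let $m\ge1$, let $p\ge1$ be rational with $p\ne2$, and let $\eps>0$. It is $\NP$-hard to distinguish instances with $m$ opponents and $\max\nu_p\ge1-\eps$ from those with $\max\nu_p\le\frac1{2m}+\eps$. Hence OCP($\nu_p$) is $\NP$-hard to approximate within any constant below $2m$.
\end{theorem}
\begin{proof}
Let $I_0$ have opponents at $1,\dots,m$ on the line and voters at $j\pm\frac14$ for $j\in[m]$. The positions that win these voters form $2m$ disjoint open intervals, so the optimal share in $I_0$ is $\frac1{2m}$. Apply Theorem~\ref{thm:lift}. In the (No) case, average its inequality over $i$, with $j$ the favourite opponent of voter $i$.
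\end{proof}

\begin{corollary}
For the same $p$ and every $m\ge2$, it is $\NP$-hard to distinguish elections in which the newcomer can win a $1-\eps$ share from elections in which, at every position, at least $m-1$ opponents receive more votes than the newcomer.
\end{corollary}
\begin{proof}
In the instances above, each opponent starts with share $1/m$. If the newcomer has share $\nu$ and two opponents each retain at most $\nu$, then $3\nu\ge2/m$. This is impossible in the (No) case once $\eps<\frac1{6m}$.
\end{proof}

The proof of Theorem~\ref{thm:lift} needs two tools. The first describes the voters' views on the added issues.

\begin{proposition}\label{prop:hidden}
Let $p\ge1$ be rational with $p\ne2$, and let $\delta>0$. There is a polynomial-time map from 3SAT formulas to lists $H$ of rational points such that, for random $h\in H$:
\begin{itemize}
\item[(Yes)] Some $y$ satisfies $\Pr[G_h(y)\ge1/\delta]\ge1-\delta$.
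\item[(No)] For every $y$,
\begin{itemize}
\item[(a)] $\Pr[G_h(y)>\delta]\le\delta$, and
\item[(b)] there is a finitely supported symmetric random variable $\xi$ such that $\Pr[G'_h(y)>\theta]\le\Pr[\xi>\theta]+\delta$ for all $\theta\in\R$.
\end{itemize}
\end{itemize}
\end{proposition}

In the (No) case, the added issues thus offer at most a small bonus with a random sign. The second tool says that a small move in $I_0$ can reproduce such a bonus. For $I_0=(d_0,n_0,m,x,t)$ and $a\in\R^{d_0}$, put
\[
c_{ij}(a)=\|a-x_i\|^p-\|t_j-x_i\|^p ,
\]
so that voter $i$ prefers $a$ to $j$ exactly when $c_{ij}(a)<0$. The next lemma is proved in Appendix~\ref{apx:move}.

\begin{lemma}\label{lem:move}
Let $1<p<\infty$. There are $C\ge1$ and $s_0>0$, depending only on $I_0$ and $p$, such that for all $a\in\R^{d_0}$ and $0<s\le s_0$ some vector $v$ has the following properties for all $i,j$. If $|c_{ij}(a)|\le s$, then at least one of the values $c_{ij}(a\pm v)$ is negative. If $c_{ij}(a)<-Cs$, then both are negative.
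\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
If $p>1$, choose an integer $J$ with $\bigl(1+\frac{\log_2C}{p-1}\bigr)/J\le\eps/2$. If $p=1$, let $J=1$ and $s_0=\frac12\min_{i,j}|t_j-x_i|$. Choose $\delta\le\eps/2$ so small that $4^{Jp}\delta\le s_0$ and $1/\delta>\max_{i,j}c_{ij}(\mathbf0)$. Let $H$ be given by Proposition~\ref{prop:hidden}.

The opponents of $I$ are $(t_j,\mathbf0)$. Group $i$ consists of the voters $(x_i,\lambda h)$ with $h\in H$ and $\lambda\in\{1,2,4,\dots,2^{J-1}\}$. These voters rank the opponents as $x_i$ does. Such a voter prefers $(a,y)$ to $j$ exactly when $G_{\lambda h}(y)>c_{ij}(a)$. Since $G_{\lambda h}(y)=\lambda^pG_h(y/\lambda)$, concavity gives
\begin{equation}\label{eq:scale}
\lambda^{p-1}G_h(y)\le G_{\lambda h}(y)\le\lambda^{p-1}G_h'(y).
\end{equation}
In the (Yes) case, take $y$ from Proposition~\ref{prop:hidden}. By the left inequality, the position $(\mathbf 0,y)$ has vote share at least $1-\delta$.

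In the (No) case, fix $z=(a,y)$ and put $\eta=2^{Jp}\delta$. Take $\xi$ from (b), independent of $\lambda$, and let $\xi'$ be its truncation to $[-\eta,\eta]$, which is again symmetric. Put $s=\lambda^{p-1}|\xi'|$, so that $s\le s_0$. We define $a'=a\pm v$ with an independent uniform sign. Here $v=\mathbf 0$ if $s=0$. Otherwise $v$ is given by Lemma~\ref{lem:move} if $p>1$, and $v=s$ if $p=1$.

Fix $i$ and $j$. Write $c=c_{ij}(a)$, and let $\phi$ be the fraction of group $i$ that prefers $z$ to $j$. If $c\ge\eta$, then $G_{\lambda h}(y)>c$ implies $G_h(y/\lambda)>\delta$. Applying (a) to each $y/\lambda$ gives $\phi\le\delta$, as required.

If $c<\eta$, then $\lambda^{p-1}\xi>c$ implies $\lambda^{p-1}\xi'>c$. Hence (b) and \eqref{eq:scale} give
\begin{equation}\label{eq:share}
\phi\le\delta+\Pr[c<-s]+\tfrac12\Pr[-s\le c<s].
\end{equation}
For $p>1$, Lemma~\ref{lem:move} gives
\[
\Pr[c_{ij}(a')<0]\ge\Pr[c<-Cs]+\tfrac12\Pr[-s\le c<s].
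\]
For each value of $\xi'$, at most $1+\frac{\log_2C}{p-1}$ values of $\lambda$ satisfy $s<-c\le Cs$. So $\Pr[c<-s]-\Pr[c<-Cs]\le\eps/2$, and the claim follows.

For $p=1$, condition on $s$. If $|a-x_i|\ge s$, then $c_{ij}(a')$ equals $c+s$ or $c-s$ with equal probability. If $|a-x_i|<s$, then $|a'-x_i|<2s_0$, and $c_{ij}(a')<0$ for both signs. So \eqref{eq:share} gives $\phi\le\delta+\Pr[c_{ij}(a')<0]$.
\end{proof}

\subsection{Algorithms that match the lower bound}

For $p>1$, we apply the two-point strategy of~\cite{CKP} at every opponent. For $p=1$ that strategy can win no votes at all, and we change a single issue instead.

\begin{theorem}\label{thm:alg}
For $1\le p<\infty$, OCP($\nu_p$) has a polynomial-time $2m$-approximation. For integer $p$, a position with share at least $\OPT/(2m)$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $p>1$ and $v=(1,z,\dots,z^{d-1})$. By \eqref{eq:tangent}, each $G'_{x_i-t_j}(v)$ is a nonzero polynomial in $z$ of degree less than $d$. Some $z\in[nmd]$ therefore makes all of them nonzero. For small $\tau>0$, every voter then prefers one of the two points $t_j\pm\tau v$ to $j$. So every voter is won by at least one of these $2m$ points, and one of the points has share at least $\frac1{2m}$. In particular, the value $\frac1{2m}$ is a $2m$-approximation.

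For integer $p\ge2$, the numbers $G'_{x_i-t_j}(v)$ are nonzero rationals of polynomial size. The second derivatives of $\tau\mapsto G_{x_i-t_j}(\tau v)$ on $[-1,1]$ are at most exponential in a polynomial of the input size. Hence a value of $\tau$ with polynomially many bits suffices.

Let $p=1$, and let $\tau$ be the smallest nonzero value of $|(x_i-t_j)_c|$. We return the best of the $2dm$ points $t_j\pm\tau e_c$, where $e_c$ is a standard basis vector. Let $y$ be optimal. Some opponent $j$ is a closest opponent for at least a $1/m$ fraction of the voters won by $y$. Translate so that $t_j=\mathbf0$. By \eqref{eq:tangent}, each such voter $x$ satisfies
\[
0<G_x(y)\le\sum_{c:\,x_cy_c>0}|y_c|-\sum_{c:\,x_cy_c\le0}|y_c| .
\]
Draw $c$ with probability proportional to $|y_c|$. Then $x_cy_c>0$ with probability above $\frac12$, and in that case $\tau\sign(y_c)e_c$ wins $x$. So one of the listed points has share at least $\OPT/(2m)$.
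\end{proof}

The restriction to finite $p$ is necessary, by a standard encoding of graphs as boxes.

\begin{proposition}
OCP($\nu_\infty$) with $m=1$ is $\NP$-hard to approximate within $n^{1-\eps}$.
\end{proposition}
\begin{proof}
Take a graph without isolated vertices and introduce one issue per edge. Place the opponent at $\mathbf0$. Each vertex $i$ becomes a voter $x_i$. On each issue, the two endpoints of the edge take the values $1$ and $-1$, and all other voters take $0$. No position wins both endpoints of an edge. An independent set $S$ is won by $\frac12\sum_{i\in S}x_i$. So the optimal number of votes is the independence number, which is $\NP$-hard to approximate within $n^{1-\eps}$~\cite{Zuc}.
\end{proof}

\section{Issues on which all opponents agree}\label{sec:hidden}

We now prove Proposition~\ref{prop:hidden}. We start from a hard problem about pairs $(P,Z)$ of sets of issues, where a voter welcomes change on $P$ and opposes it on $Z$. We then realise such preferences in $\ell_p$.

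\subsection{Welcome and forbidden changes}

Say that $(P,Z)$ \emph{$K$-blocks} a vector $b\in\R^D$ if at least $K$ indices $c\in Z$ satisfy $|b_c|\ge\max_{c'\in P}|b_{c'}|$. A maximum over the empty set is $0$.

\begin{lemma}\label{lem:pairs}
For every $\delta>0$ there is an $r$ such that the following holds for every $K$. There is a polynomial-time map from 3SAT formulas to lists of pairs $(P,Z)$ of disjoint subsets of a set $[D]$, with $|P|\le r$ and with $|Z|$ bounded in terms of $\delta$ and $K$, such that:
\begin{itemize}
\item[(Yes)] Some $B\subseteq[D]$ meets $P$ and avoids $Z$ for at least a $1-\delta$ fraction of the pairs.
\item[(No)] Every $b\in\R^D$ is $K$-blocked by at least a $1-\delta$ fraction of the pairs.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\eta\le\delta/3$ be the reciprocal of an integer. Apply Lemma~\ref{lem:lc} with $\zeta=\eta^5/8$, and put $r=|\Sigma|$. Let $L$ be a multiple of $1/\eta$ with $L\ge\max\{1/\zeta,\,2K/\eta^2\}$. The issues are the elements of $[L]\times V\times\Sigma$.

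To generate a pair, choose a random $u\in U$ and independent random edges $e_l=(v_l,u)$ at $u$, for $l\in[L]$. Independently, choose a random $l_0\in[L]$ and a set $T\subseteq\Gamma$ that contains each label independently with probability $\eta$. Let
\[
Z=\{(l,v_l,\alpha): l\in[L],\ \pi_{e_l}(\alpha)\in T\},\qquad
P=\{(l_0,v_{l_0},\alpha):\alpha\in\Sigma\}\setminus Z .
\]
This distribution is uniform on a list of polynomial length, and $|Z|\le Lr$.

In the (Yes) case, let $f,f'$ satisfy all edges and let $B=\{(l,v,f(v)):l\in[L],\,v\in V\}$. Then $B$ meets $P$ and avoids $Z$ whenever $f'(u)\notin T$. This has probability $1-\eta$.

In the (No) case, fix $b$. Let $f_l(v)$ be a label $\alpha$ that maximises $|b_{l,v,\alpha}|$, and put $z_l=\pi_{e_l}(f_l(v_l))$. For $l\ne l'$ we have $\Pr[z_l=z_{l'}]\le\zeta$. Indeed, given $u$, the label $z_{l'}$ is independent of $e_l$. It thus defines a randomised labelling of $U$, and the probability in question is the expected fraction of edges satisfied by this labelling together with $f_l$.

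The number of ordered pairs $(l,l')\in[L]^2$ with $z_l=z_{l'}$ therefore has mean at most $\zeta L^2+L\le2\zeta L^2$. With probability at least $1-\eta$ it is at most $2\zeta L^2/\eta$. Fix $u$ and edges for which this holds.

Let $S$ consist of the $\eta L$ indices $l$ with the largest values of $|b_{l,v_l,f_l(v_l)}|$, with ties broken arbitrarily. The number of $l\in S$ with $z_l\in T$ has mean $\eta^2L$ and variance at most $\eta\cdot2\zeta L^2/\eta$. By Chebyshev's inequality, it is at least $\eta^2L/2\ge K$, except with probability $8\zeta/\eta^4=\eta$. Also, $l_0\notin S$ except with probability $\eta$. When both events hold, the issues $(l,v_l,f_l(v_l))$ with $l\in S$ and $z_l\in T$ show that $(P,Z)$ $K$-blocks $b$. The total failure probability is at most $3\eta$.
\end{proof}

\subsection{Voters with two ideal points}

A \emph{split voter} is a pair of points $h^+,h^-\in\R^D$, with cost
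\[
F(b)=\tfrac12\bigl(\|b-h^+\|^p+\|b-h^-\|^p\bigr).
\]
We simulate a split voter by ordinary voters on $N$ copies of the issue space, where $N\ge2$ is a power of two. Take an $N\times N$ Hadamard matrix with an all-ones row. Let $\mathcal S_N$ consist of the other $N-1$ rows and their negatives. For $\sigma\in\mathcal S_N$, put $h^\sigma=(h^{\sigma_1},\dots,h^{\sigma_N})\in\R^{DN}$.

\begin{lemma}\label{lem:split}
Let $h^+,h^-\in[-R,R]^D$.
\begin{itemize}
\item[(i)] If $y=(b,\dots,b)$, then $\|y-h^\sigma\|^p=NF(b)$ for every $\sigma\in\mathcal S_N$.
\item[(ii)] Let $y=(y_1,\dots,y_N)$ be arbitrary. Let $b$ be the average of $y_1,\dots,y_N$ after truncating all coordinates to $[-R,R]$. Then for every $\eta>0$,
\[
\Pr_{\sigma}\bigl[\|y-h^\sigma\|^p<N(F(b)-\eta)\bigr]\le\frac{D^2(2R)^{2p}}{N\eta^2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $z_s=\frac12(\|y_s-h^+\|^p-\|y_s-h^-\|^p)$. Then $\|y-h^\sigma\|^p=\sum_sF(y_s)+\sum_s\sigma_sz_s$. Part (i) follows because $\sum_s\sigma_s=0$.

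Truncation does not increase the distance to $h^\sigma$, so in (ii) we may assume that $y\in[-R,R]^{DN}$. Then $|z_s|\le\frac12D(2R)^p$, and convexity gives $\sum_sF(y_s)\ge NF(b)$. Orthogonality of the rows gives $\mathbb E(\sum_s\sigma_sz_s)^2\le\frac N{N-1}\sum_sz_s^2\le ND^2(2R)^{2p}$. Chebyshev's inequality finishes the proof.
\end{proof}

The vector $b$ in (ii) depends only on $y$ and $R$, so it is the same for all split voters in the cube. If $h^\pm_c=o_c\pm w_c$ with $w_c\ge0$, then
\[
F(b)=\sum_c\bigl(w_c^p+A_{w_c}(b_c-o_c)\bigr),\qquad\text{where } A_w(z)=\tfrac12\bigl(|z+w|^p+|z-w|^p\bigr)-w^p .
\]
The function $A_w$ is even, convex and nonnegative, and $A_w(0)=0$. For $p>1$ and $0<z\le w/2$, we have $A_w''(z)=\Theta(w^{p-2})$. Hence
\begin{equation}\label{eq:curv}
A_w'(z)=\Theta(w^{p-2}z),\qquad A_w(z)=\Theta(w^{p-2}z^2),
\end{equation}
with constants that depend only on $p$.

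\subsection{The reduction}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Apply Lemma~\ref{lem:pairs} with $\delta/2$, and with $K\ge r$ sufficiently large in terms of $r,p,\delta$. Let $\Lambda\ge D^2$ be a power of two that is polynomial in $D$ and exceeds a sufficiently large constant. Implied constants below do not depend on $\Lambda$ or on the formula.

For $p>1$, define $X$, $Y$ and the unit of gain $\mu$ by
\[
\min\{X,Y\}=2\Lambda,\qquad (Y/X)^{p-2}=\Lambda^2,\qquad \mu=\Lambda X^{p-2}=Y^{p-2}/\Lambda .
\]
This is the only step that needs $p\ne2$. Since $p$ is rational, we can choose $\Lambda$ so that $X$ and $Y$ are powers of two. For $p=1$, put $\mu=1$. For each pair $(P,Z)$ and uniform signs $g\in\{\pm1\}^Z$, define a split voter by the following values of $(o_c,w_c)$.
\[
\begin{array}{c|ccc}
 & c\in P & c\in Z & \text{other } c\\ \hline
p>1 & (\Lambda,\,X) & (g_c/\Lambda,\,Y) & (0,\,X)\\
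p=1 & (1,\,0) & (0,\,0) & (0,\,1)
\end{array}
\]
Let $R$ be the largest absolute value of a coordinate of these split voters. Choose $N$ so that the bound in Lemma~\ref{lem:split}(ii) is at most $\delta/2$ for $\eta=\mu/\sqrt\Lambda$. As $R$ and $1/\eta$ are polynomially bounded, so is $N$. Let $H$ list the points $h^\sigma$, with multiplicities such that $(P,Z)$, $g$ and $\sigma$ are uniform. Since $|Z|$ is bounded, $H$ has polynomial size. We will rescale $H$ once the gap has been established. Write
\[
\Phi(b)=F(\mathbf0)-F(b)=\sum_c\bigl(A_{w_c}(o_c)-A_{w_c}(b_c-o_c)\bigr).
\]

\emph{The (Yes) case.} Let $b$ be the indicator vector of $B$, and let $y=(b,\dots,b)$. Then $G_h(y)=N\Phi(b)$ by Lemma~\ref{lem:split}(i). Suppose that $B$ meets $P$ and avoids $Z$. Only issues in $B$ contribute to $\Phi(b)$. For $p=1$, those in $P$ contribute $1$ and the others contribute $0$. For $p>1$, by \eqref{eq:curv}, those in $P$ contribute $A_X(\Lambda)-A_X(\Lambda-1)=\Omega(\mu)$. The others together lose at most $DA_X(1)=O(\mu/\sqrt\Lambda)$. Hence $G_h(y)=\Omega(N\mu)$ with probability at least $1-\delta/2$.

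\emph{The (No) case, part (a).} Given $y$, take $b$ from Lemma~\ref{lem:split}(ii). Consider a pair that $K$-blocks $b$, and put $M=\max_{c\in P}|b_c|$. Issues outside $P\cup Z$ contribute at most $0$ to $\Phi(b)$. For $p=1$ we get $\Phi(b)\le rM-KM\le0$.

For $p>1$, each issue in $P$ contributes at most $A_X'(\Lambda)M=O(\mu M)$, by concavity. Also $A_Y(1/\Lambda)=O(\mu/\Lambda)$. Therefore
\[
\Phi(b)\le O(\mu M)+O(\mu/\Lambda)-\sum_{c\in Z}A_Y(b_c-g_c/\Lambda).
\]
If $M\le\Lambda^{-1/2}$, this is at most $O(\mu/\sqrt\Lambda)$. Otherwise some $c\in Z$ has $|b_c-g_c/\Lambda|\ge M/2$. By convexity and \eqref{eq:curv},
\[
A_Y(M/2)\ge M\sqrt\Lambda\;A_Y\bigl(\tfrac12\Lambda^{-1/2}\bigr)=\Omega(\mu M\sqrt\Lambda),
\]
which exceeds the term $O(\mu M)$. So $\Phi(b)\le O(\mu/\sqrt\Lambda)$ in every case. By Lemmas~\ref{lem:pairs} and~\ref{lem:split}, with probability at least $1-\delta$ we have
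\[
G_h(y)\le N(\Phi(b)+\eta)\le O(N\mu/\sqrt\Lambda).
\]

The bounds in the two cases differ by a factor $\Omega(\sqrt\Lambda)$. Multiplying all points by $\gamma>0$ multiplies gains by $\gamma^p$. For large $\Lambda$, a suitable integer power $\gamma$ of two thus gives (Yes) and (a). Property (b) is unaffected by scaling, so we verify it for the unscaled list.

\emph{The (No) case, part (b).} Now let $b=\sum_sy_s$, without truncation, and again write $M=\max_{c\in P}|b_c|$.

For $p=1$, let $\xi=\sum_{c\notin P\cup Z}\sum_s\sigma_sy_{s,c}$. This is symmetric because $\mathcal S_N=-\mathcal S_N$. If $(P,Z)$ $K$-blocks $b$, then \eqref{eq:tangent} gives $G_h'(y)\le rM-KM+\xi\le\xi$. This proves (b).

For $p>1$, we have $p\,\psi(o+\sigma_s w)=A_w'(o)+\sigma_sE_w(o)$, where $E_w(o)=\frac p2(\psi(o+w)-\psi(o-w))$. The function $A'_w$ is odd and $E_w$ is even. So \eqref{eq:tangent} gives
\[
G_h'(y)=A_X'(\Lambda)\sum_{c\in P}b_c+\xi,\qquad
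\xi=A_Y'(1/\Lambda)\sum_{c\in Z}g_cb_c+\sum_{s,c}\sigma_sE_{w_c}(|o_c|)\,y_{s,c}.
\]
Negating both $g$ and $\sigma$ negates $\xi$, so $\xi$ is symmetric. The last sum does not depend on $g$.

Fix $\theta$, fix $\sigma$, and fix a pair that $K$-blocks $b$. The event $\xi\le\theta<G_h'(y)$ is empty if $M=0$. Otherwise it confines $\xi$ to an interval of length $rA_X'(\Lambda)M$. By \eqref{eq:curv}, both $A_X'(\Lambda)$ and $A_Y'(1/\Lambda)$ are $\Theta(\mu)$, with constants depending only on $p$. Apply Lemma~\ref{lem:lo} to $K$ issues $c\in Z$ with $|b_c|\ge M$, conditioning on the other signs. It bounds the probability of the event by $C_p\,r/\sqrt K$, where $C_p$ depends only on $p$. This is at most $\delta/2$ by the choice of $K$. The pairs that do not $K$-block $b$ add at most $\delta/2$, which proves (b).
\end{proof}

For a given position, the proofs above invoke the (No) case of Lemma~\ref{lem:pairs} only for constantly many vectors $b$, all computable from that position. Blocking can be checked in polynomial time. So it is also $\NP$-hard to \emph{find} a rational position that beats the (No) bound on (Yes) instances. This holds even for non-integer $p$, where it is not known how to count votes exactly in polynomial time.

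\section{Other election models}\label{sec:scoring}

A \emph{scoring rule} for the $m+1$ candidates is a rational vector $1=q_1\ge\dots\ge q_{m+1}=0$, where a voter gives $q_k$ points to her $k$th choice. Ties are broken against the newcomer. Put $\hat q_k=q_k-q_{k+1}$. The newcomer's average score is
\begin{equation}\label{eq:score}
SC_p(y)=\sum_{k=1}^m\hat q_k\Pr_{i\in[n]}[\text{$i$ prefers $y$ to her $k$th closest opponent}].
\end{equation}
We call the rule \emph{symmetric} if $\hat q_k=\hat q_{m+1-k}$ for all $k$. Borda, for which $\hat q_k=1/m$, is an example. Define
\[
\kappa=\sum_kq_k=\sum_kk\,\hat q_k,\qquad
\rho(q)=\min\Bigl\{\frac{2m}{2\kappa-1},\ \frac{m-1}{\kappa-1}\Bigr\},
\]
omitting the second term if $\kappa=1$. For $k$-approval we have $\kappa=k$. For symmetric rules we have $\kappa=\frac{m+1}2$ and $\rho(q)=2$.

\begin{theorem}\label{thm:scoring}
Fix $m$, a scoring rule $q$ and a rational $p>1$. Consider tie-free instances.
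\begin{enumerate}
\item Some position next to an opponent has score at least $1/\rho(q)$. For integer $p$ it can be found in polynomial time.
\item If $p\ne2$, then for every $\eps>0$ it is $\NP$-hard to distinguish $\max SC_p\ge1-\eps$ from $\max SC_p\le\beta+\eps$, in each of the following cases with $\beta+2\eps<1$:
\begin{enumerate}
\item $q$ is symmetric or is $k$-approval, and $\beta=1/\rho(q)$;
\item $q$ gives points only to the first $k_0\le m$ places, and $\beta=\frac{2\kappa-1}{2(m+1-k_0)}$;
\item $q$ is arbitrary, and $\beta=\frac{4\kappa-3}{2m}$, which is less than $2/\rho(q)$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Fix a voter and $k\in[m]$. A point sufficiently close to one of her $k-1$ favourite opponents is preferred to her $k$th. Among the $2m$ points $t_j\pm\tau v$ of Theorem~\ref{thm:alg}, she therefore prefers at least $2(k-1)+1$ to her $k$th opponent. By \eqref{eq:score}, these points have average score at least $\frac{2\kappa-1}{2m}$.

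For $m\ge2$, consider also the $m(m-1)$ points $t_j+\tau(t_{j'}-t_j)$ with $j\ne j'$. The voter prefers such a point to her $k$th opponent if $j$ has rank less than $k$. By convexity, she also does so if $j$ has rank $k$ and $j'$ has rank less than $k$. This accounts for $(k-1)(m-1)+(k-1)=(k-1)m$ points, so the average score is at least $\frac{\kappa-1}{m-1}$. For integer $p$, the gaps between $p$th powers of distances are rationals of polynomial size, so $\tau$ again needs only polynomially many bits.

\emph{Part 2.} By \eqref{eq:score}, the (No) instances of Theorem~\ref{thm:lift} have optimal score at most that of $I_0$ plus $\eps$. They are tie-free if $I_0$ is. It therefore suffices to give tie-free instances whose optimal scores are at most $\beta+\eps$, for arbitrarily small $\eps$. Appendix~\ref{apx:approval} does this for $k$-approval. In the remaining cases we put the opponents at $1,\dots,m$ on the line.

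For symmetric rules, take two voters, at $0$ and $m+1$. They give opponent $j$ the ranks $j$ and $m+1-j$, and no position is preferred to $j$ by both. The score is thus at most $\frac12\sum_j\hat q_j=\frac12$.

For (b), take the $2(m+1-k_0)$ voters $\frac{2l+1}4$ with $k_0\le l\le2m+1-k_0$. The $k_0$ integers nearest to any of them all lie in $[m]$. So for $k\le k_0$, each voter's $k$th opponent is at distance $\frac{2k-1}4$. The voters are spaced $\frac12$ apart, so at most $2k-1$ of them are strictly closer than this to a given position. Now apply \eqref{eq:score}.

For (c), take the $2m$ voters $j\pm\frac14$. Each voter's $k$th opponent is at distance at most $k-\frac34$. At most $4k-3$ voters are strictly closer than this to a given position, and \eqref{eq:score} gives the bound.
\end{proof}

\section{Discussion}

For rational $p\ge1$ other than $2$, the approximation threshold of plurality positioning is exactly $2m$. For $p>1$ the optimal ratio is attained by choosing a random opponent and taking a tiny step in a random direction. In this sense the problem is approximation resistant, like the constraint satisfaction problems of H\aa stad~\cite{Has} for which a random assignment is optimal. Hotelling's prediction that competitors choose similar positions thus has a worst-case computational counterpart.

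Our reduction makes no claim about $p=2$, where the curvature of a voter's cost does not depend on her location. It also uses a number of issues that grows polynomially with the input, so it is consistent with the fixed-dimension algorithms of~\cite{CKP}.

For general scoring rules we have determined the threshold only up to a factor of two. By Theorem~\ref{thm:lift}, any single election with a lower optimal score improves the hardness bound, with no further reduction needed. It remains to find the score that exists in every election for each rule, and to decide whether that score can always be reached efficiently.

\appendix

\section{Proof of Lemma~\ref{lem:move}}\label{apx:move}

\begin{proof}
Lengths of gradients and steps in this proof are Euclidean. Let $s_1=\frac12\min_{i,j}\|t_j-x_i\|^p>0$. Each $c_{ij}$ is continuously differentiable. The set $\{|c_{ij}|\le s_1\}$ is compact and does not contain $x_i$, so the gradient of $c_{ij}$ is bounded away from zero on it.

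A family of $n_0m$ sufficiently thin slabs around hyperplanes through the origin cannot cover the unit sphere. Hence there is a $\gamma>0$, depending only on $I_0$ and $p$, with the following property. For every $a$ there is a unit vector $e$ such that $|e\cdot\nabla c_{ij}(a)|\ge\gamma$ for all $i,j$ with $|c_{ij}(a)|\le s_1$. Put $v=3se/\gamma$.

Let $\Omega$ be a closed ball containing all points within distance $1$ of $\bigcup_{i,j}\{c_{ij}\le s_1\}$. On $\Omega$ the gradients are uniformly continuous, and their lengths are bounded by some $L$. Choose $s_0\le\min\{s_1,\gamma/3\}$ so small that the gradients change by at most $\gamma/2$ over distance $3s_0/\gamma$ in $\Omega$.

If $|c_{ij}(a)|\le s$, then one of the two steps $\pm v$ decreases $c_{ij}$ by at least $(\gamma/2)(3s/\gamma)>s$, which makes it negative. If $c_{ij}(a)<0$, then either step increases $c_{ij}$ by at most $3Ls/\gamma$. So $C=\max\{1,3L/\gamma\}$ has the required property.
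\end{proof}

\section{Extremal elections for $k$-approval}\label{apx:approval}

Let $p>1$ and $\eps>0$. We construct tie-free instances whose optimal $k$-approval score is at most $1/\rho(q)+\eps$. If $k=\frac{m+1}2$, the rule is symmetric and has already been treated. Two ranges remain.

\begin{lemma}
For $k\le m/2$ there is a tie-free instance with optimal score at most $\frac{2k-1}{2m}+\eps$.
\end{lemma}
\begin{proof}
We start in the Euclidean plane. Place $t_j$ on the unit circle at angle $2\pi j/m$. Let $\theta=\pi(k-\frac34)/m<\pi/2$, and let $v_j$ be a tangent vector at $t_j$ of length $\tan\theta$. Class $j$ consists of the two voters $t_j\pm v_j$.

Seen from the origin, these voters lie at angles $\pm\theta$ from $t_j$, and they rank the opponents by angular distance. So each of them has exactly $k-1$ opponents closer than $t_j$. There are no ties, since $k-\frac34$ is not an integer.

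The closed discs of radius $\tan\theta$ around these two voters avoid the origin, and each subtends an angle $2\theta$ there. They therefore lie in the sector of half-angle $2\theta$ around $t_j$. A closed interval of length $2k-\frac32$ contains at most $2k-1$ integers, so any point lies in discs of at most $2k-1$ classes.

By compactness, this remains true when the discs are slightly enlarged. We may thus perturb the $t_j$ and $v_j$ to rational vectors, keeping all rankings, and find an $\eta>0$ with the following property. For every $b\in\R^2$, apart from at most $2k-1$ exceptional classes $j$, both voters $x$ of class $j$ satisfy
\begin{equation}\label{eq:far}
\|b-x\|_2^2\ge\|t_j-x\|_2^2+\eta .
\end{equation}

Replace each voter $x$ by the split voter $x\pm(X,X)$, with cost $F$. As $X\to\infty$, the convex function $f=(F-2X^p)/\bigl(\binom p2X^{p-2}\bigr)$ converges to $\|\cdot-x\|_2^2$ uniformly on bounded sets. For a large integer $X$, it therefore ranks the opponents in the same strict order. It also satisfies $f(b)\ge f(t_j)+\eta/2$ on the circle where \eqref{eq:far} is an equality. Since $f$ is nondecreasing along rays from $x$, the same inequality holds whenever \eqref{eq:far} does.

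Now take the voters $h^\sigma$ of Lemma~\ref{lem:split} for large $N$, and the opponents $(t_j,\dots,t_j)$. By part (i) of that lemma the rankings are unchanged. By part (ii), any position is approved by at most an $\eps$ fraction of each class, apart from $2k-1$ exceptional classes. Finally, reflection in opponent $j$ exchanges the voters built from $(t_j+v_j,\sigma)$ and $(t_j-v_j,-\sigma)$. By the triangle inequality, no position is preferred to $j$ by both. So at most half of each exceptional class approves, and the bound follows.
\end{proof}

\begin{lemma}
For $\frac{m+1}2<k\le m$ there is a tie-free instance with optimal score at most $\frac{k-1}{m-1}+\eps$.
\end{lemma}
\begin{proof}
Let the opponents be the standard basis vectors $e_1,\dots,e_m$ of $\R^m$, and let $J$ be large. To generate a voter, choose $j\in[m]$ uniformly. Then choose signs $g_l$ for $l\ne j$, uniformly subject to exactly $k-1$ of them being positive. Independently choose distinct $r_l\in[J]$ for $l\ne j$, uniformly. The voter is
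\[
x=e_j+\sum_{l\ne j}g_l2^{r_l}e_l .
\]
For $l\ne j$ we have $\|x-e_l\|^p-\|x-e_j\|^p=(2^{r_l}-g_l)^p-2^{pr_l}+1$. This is negative if $g_l=1$ and positive if $g_l=-1$, and in either case it is strictly monotone in $r_l$. So the instance is tie-free and $j$ is the voter's $k$th opponent.

Fix a position $y$ and condition on $j$. By \eqref{eq:tangent}, the voter approves $y$ only if
\[
\sum_{l\ne j}g_l2^{(p-1)r_l}y_l>0 .
\]
If all terms vanish, she does not approve. Otherwise, with probability $1-O(1/J)$ over the $r_l$, no two nonzero terms are within a factor $m$ of each other in absolute value. The implied constant depends only on $m$ and $p$. In that case the largest term determines the sign of the sum. Its index is independent of $g$, so it is positive with probability $\frac{k-1}{m-1}$ or $1-\frac{k-1}{m-1}$. The first of these is the larger, and taking $J$ large proves the lemma.
\end{proof}

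\end{document}
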